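# The Fraction of Pure Chain Graph Models with a Given Skeleton: A Threshold at Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain graph (CG) model is pure if it is neither an undirected graph (UG) model nor a directed acyclic graph (DAG) model. The MCMC estimates in (Peña 2007) suggest that almost all CG models are pure. We study how far this conclusion, and the sampling method behind it, extend to the models with a given skeleton. For connected skeletons with $n$ nodes and maximum degree $\Delta$, we prove that (i) the fraction of pure models tends to one if $\Delta\le c\log_2 n$ for a constant $c<1/4$, (ii) it can tend to zero with $\Delta\le 3.42\log_2 n$, and (iii) for every $0<\varepsilon<1/2$ there is a constant $C$ such that, for $\Delta\le C\log_2 n$, telling a fraction of at most $\varepsilon$ from one of at least $1-\varepsilon$ is NP-hard under Turing reductions. For chordal skeletons of unrestricted degree, the problem is NP-hard even with $\varepsilon=2^{-n^{1/5}}$. Therefore, unless NP = RP, no polynomial-time method, MCMC included, improves by a constant on the worst-case error of always answering $1/2$.

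## 1 INTRODUCTION

Chain graphs (CGs) are harder to work with than undirected graphs (UGs) and directed acyclic graphs (DAGs), so one would like to know how much they add. A natural measure is the fraction of CG models that no UG or DAG represents. These are called pure CG (PCG) models. The fraction is computed exactly for up to five nodes in (Volf and Studený 1999). In (Peña 2007), it is estimated for up to 13 nodes by sampling CG models via Markov chain Monte Carlo (MCMC). The estimate exceeds 0.9 for 11 nodes, which is offered there as a reason to prefer CGs. The approach is developed further in (Sonntag et al. 2015).

These figures average over all skeletons, i.e. over all sets of adjacencies. However, some learning algorithms recover the skeleton first (Ma et al. 2008), and from then on only the models with that skeleton matter. For DAG models, (Gillispie and Perlman 2001) enumerate the models skeleton by skeleton, (Radhakrishnan et al. 2017) prove that maximizing the number of immoralities on a skeleton is NP-hard, and (Sharma 2024) counts the models on skeletons of bounded degree and treewidth in polynomial time. Regarding MCMC, (Bernstein and Tetali 2017) prove slow mixing for one chain over the DAGs in an equivalence class. We know of no earlier general bound or hardness result for the fraction of PCG models with a given skeleton.

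In this paper, we first ask for which skeletons the conclusion of (Peña 2007) is guaranteed. We prove that almost all the CG models are pure for every large connected skeleton with $n$ nodes and maximum degree at most $c\log_2 n$, where $c<1/4$ is fixed. We show by an example that only the constant can be improved.

We then ask whether sampling can settle the matter for the remaining skeletons. It cannot do so in polynomial time, unless NP = RP. Once the degree may be a large enough multiple of $\log_2 n$, it is NP-hard to tell whether at most 1 % or at least 99 % of the CG models are pure. This obstacle is not the usual difficulty of estimating the probability of a rare event, because a single uniform sample would tell the two cases apart with probability 0.99. Nor does it depend on the choice of Markov chain.

Section 2 fixes the terminology. Section 3 contains the lower bound and the example, and Section 4 the hardness results. Section 5 discusses their scope. A counting theorem used in Section 4 is proven in the appendix.

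## 2 PRELIMINARIES

All graphs are labelled and all logarithms are to base 2. Undirected and directed edges are called lines and arrows. A CG is a graph with no directed cycle, i.e. no cycle that contains an arrow and can be traversed without going against any arrow. Its skeleton is the UG with the same adjacencies. A complex is an induced subgraph $X_1\to X_2-\dots-X_{l-1}\leftarrow X_l$ with $l\ge3$. Its inner nodes are $X_2,\dots,X_{l-1}$, and its two arrows are called complex arrows. It is an immorality if $l=3$.

As in (Peña 2007), CGs have the Lauritzen-Wermuth-Frydenberg interpretation. We only need the result that two CGs represent the same model iff they have the same skeleton and complexes (Frydenberg 1990). Hence, every skeleton carries exactly one UG model and at least one DAG model. Moreover, a model is pure if it has a complex that is not an immorality. We write
$$p(G)=\frac{\#\text{PCG models with skeleton }G}{\#\text{CG models with skeleton }G}.$$

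We use three elementary observations throughout.

- **Heights.** Give each node of a skeleton a real height. Make an edge a line if its ends have the same height, and direct it upwards otherwise. The result is a CG. Every CG arises in this way, by ordering its chain components topologically.
- **Final segments.** Let $S$ be a complete set in a CG. A final segment of $S$ is a subset $T$, possibly empty or equal to $S$, such that every edge between $S\setminus T$ and $T$ is an arrow into $T$. The number of final segments is one more than the number of distinct heights in $S$. If a node is adjacent to all of $S$, then its children in $S$ form a final segment.
- **Simplicial nodes.** A node is simplicial if its adjacent nodes form a complete set. Such a node is never an inner node of a complex. Call a set of nodes a core if all the other nodes are simplicial. Then, the model of a CG is determined by the edges within the core and the arrows that enter the core.

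## 3 RATIO OF PCG MODELS TO CG MODELS FOR LOW DEGREE

We bound $p(G)$ from below by planting complexes in DAGs. Let $G$ be connected, with maximum degree $\Delta\ge2$ and $n>\Delta^2+1$ nodes. Every node has another node at distance three and, thus, it is the end of an induced path with four nodes. Take a maximal family of such paths that are pairwise disjoint and have no edges between them, and let $q$ be its size. By maximality, every node is within distance four of a path in the family. Therefore,
$$n\le 4q(1+\Delta+\dots+\Delta^4)\le 8q\Delta^4. \tag{1}$$

Fix one DAG $D$ for each DAG model with skeleton $G$. Given a subfamily $J$ with node set $U$, transform $D$ into $D_J$ as follows:

- Turn each path in $J$ into a complex $X_1\to X_2-X_3\leftarrow X_4$.
- Direct every other edge that touches $U$ away from $U$.

Then, $D_J$ is a CG, as we can put $U$ below all the other nodes. The lines occurring in its complexes are exactly the middle edges of the paths in $J$. So, the model of $D_J$ determines $J$.

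We claim that the model of $D$ is determined by the model of $D_J$ together with the directions in $D$ of the edges touching $U$. Consider an induced path $X,Y,Z$ in $G$. If both of its edges touch $U$, then we know their directions in $D$. If neither does, then the path is an immorality in $D$ iff it is one in $D_J$. Otherwise, we can assume that $X\in U$ and $Y,Z\notin U$. The direction of the first edge in $D$ is known, and $Z\to Y$ is in $D$ iff $X\to Y\leftarrow Z$ is an immorality in $D_J$. This proves the claim.

At most $(4\Delta-3)|J|$ edges touch $U$. Thus, for a fixed $J$, at most $2^{(4\Delta-3)|J|}$ DAG models yield the same CG model. Summing over $J$, the numbers of models with skeleton $G$ satisfy
$$\#\text{CG models}\ \ge\ (1+2^{3-4\Delta})^q\ \#\text{DAG models}. \tag{2}$$

### 3.1 RESULTS

**Theorem 1** *Every connected skeleton $G$ with $n$ nodes and maximum degree $\Delta\ge2$ satisfies*
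$$p(G)\ \ge\ 1-2^{\,1-n/(\Delta^4 16^{\Delta})}.$$
*In particular, $p(G)\to1$ as $n\to\infty$ if $\Delta\le c\log n$ for a constant $c<1/4$.*

**Proof:** The bound is trivial if $n\le\Delta^2+1$. Otherwise, note that the number of models that are not pure is at most twice the number of DAG models. Now apply (2), then the inequality $1+x\ge2^x$ for $0\le x\le1$, and then (1). □

The logarithmic order is the best possible, even for skeletons of treewidth two.

**Theorem 2** *There is a sequence of connected chordal skeletons $G$ of treewidth two, with $n\to\infty$ nodes and maximum degree at most $3.42\log n$, along which $p(G)\to0$.*

**Proof:** Take a path with $m$ edges. For each edge, add $k$ new nodes that are adjacent only to its two ends. The path is a core. A code specifies a CG over the path and, for each added node, a final segment of its two adjacent nodes. Every CG has a code, obtained by recording the children of the added nodes, and the code determines the model. Each edge of the path and its added nodes can be coded in $2\cdot3^k+2^k$ ways, independently of the other edges.

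Call a code regular if every edge of the path is an arrow, at least two of its added nodes choose the two-node segment, and at least one chooses the one-node segment. The fraction of codes that are not regular is at most
$$m\left(\tfrac12+\left(1+\tfrac k2\right)+1\right)(2/3)^k\le m(k+3)(2/3)^k.$$

A suitable choice of heights realizes any regular code by a DAG. In this DAG, every arrow from an added node forms an immorality with an arrow from another added node of the same edge. So, the model reveals all the segments, and the one-node segments reveal the directions of the edges of the path. Hence, distinct regular codes give distinct DAG models. Since there are at most as many models as codes, $p(G)\le m(k+3)(2/3)^k$.

Finally, let $m=\lfloor(3/2)^k/k^2\rfloor$ and $k\to\infty$. Then, $p(G)\to0$ and $n=m(k+1)+1$. The maximum degree is $2k+2=(2/\log(3/2)+o(1))\log n$, and $2/\log(3/2)<3.42$. □

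## 4 HARDNESS OF APPROXIMATING THE RATIO

The added nodes in Theorem 2 discourage an edge from being a line. We now refine them so that they also favor one direction of the edge. This lets us encode an optimization problem in the uniform distribution over the CG models, while almost all the models stay DAG models. We then add a few edges that are likely to be lines only for certain solutions of the problem.

A *template* $H$ is a connected UG together with a multiset $R$ of ordered pairs of adjacent nodes, called *requests*. Every node must occur in at least two requests, counted with multiplicity. An edge that carries no request is *free*. An *arrangement* is a CG with skeleton $H$ in which only free edges may be lines. Its weight is $(5/4)^s$, where $s$ is the number of requests $(A,B)$ such that $A\to B$. Let $\pi(H)$ be the weighted fraction of arrangements that contain a line.

We turn $H$ into a skeleton $G(H,k)$ by doing the following for each request $\rho=(A,B)$:

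- Add a node $Z_\rho$ and a set $K_\rho$ of $k$ nodes, and make $\{A,B,Z_\rho\}\cup K_\rho$ complete.
- Add a node $Y_\rho$ adjacent only to $A$ and $Z_\rho$.

This skeleton is connected. It is chordal if $H$ is, because it can be built by adding one simplicial node at a time. The nodes of $H$ and the nodes $Z_\rho$ form a core. If $d$ is the maximum degree of the subgraph induced by this core, then $G(H,k)$ has maximum degree at most $d(k+2)$. Theorem 5 in the appendix shows that
$$|p(G(H,k))-\pi(H)|\ \le\ |R|\,3^{d+3}(3/4)^k. \tag{3}$$

Next, we encode independent sets, following the reduction to the feedback arc set problem in (Karp 1972). Let $F$ be an UG over $\{1,\dots,f\}$ whose largest independent set has size $\alpha$. Let $r\ge2$ be an integer and $\lambda=(5/4)^r$. The template $H_0$ has nodes $A_1,B_1,\dots,A_f,B_f$ and the following requests:

- $r$ copies of $(A_i,B_i)$ for each $i$.
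- $2r$ copies of $(B_i,A_j)$ for each ordered pair $(i,j)$ of adjacent nodes of $F$.
- One request in each direction for some further pairs of nodes, called *neutral*. They are specified later and make $H_0$ connected.

The edges of $H_0$ are the pairs that carry a request. So, all its arrangements are DAGs. Given an arrangement, let $I=\{i:A_i\to B_i\}$, and let $v$ be the number of ordered pairs $(i,j)$ adjacent in $F$ such that $A_j\to B_i$. We call $|I|-2v$ the *score*. Each neutral pair contributes a constant factor to the weight and, thus, the weight is proportional to $\lambda^{\text{score}}$. Let $P$ and $E$ denote probability and expectation when an arrangement of $H_0$ is drawn in proportion to its weight.

Each edge $i-j$ of $F$ within $I$ contributes to $v$, because otherwise $A_i\to B_i\to A_j\to B_j\to A_i$ would be a directed cycle. Therefore,
$$I\text{ spans at most }v\text{ edges of }F,\qquad |I|-v\le\alpha,\qquad \text{score}\le\alpha-v. \tag{4}$$
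Conversely, any independent set $I$ occurs with $v=0$. To see it, order the nodes in four groups: the $B_j$ with $j\notin I$, the $A_i$ with $i\in I$, the $B_i$ with $i\in I$, and the $A_j$ with $j\notin I$. So, the score $\alpha$ is attained. If $H_0$ has $e$ edges, then it has at most $2^e$ arrangements, and for every $x>0$
$$P(\text{score}\le\alpha-x)\ \le\ 2^e\lambda^{-x}. \tag{5}$$

Finally, let $S$ be a set of nodes of $F$ and let $t\ge1$ be an integer. We extend $H_0$ to a template $H_S$ by adding $t$ nodes for each $i\in S$. Each such node $Q$ has $r$ requests $(A_i,Q)$, a free edge to $B_i$, and no adjacent nodes other than $A_i$ and $B_i$. Given an arrangement of $H_0$, the new nodes can be placed independently. Each has four placements, with the following weights.

| | Below both | Between $A_i$ and $B_i$ | Level with $B_i$ | Above both |
|---|---|---|---|---|
| $i\in I$ | $1$ | $\lambda$ | $\lambda$ | $\lambda$ |
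| $i\notin I$ | $1$ | $1$ | $1$ | $\lambda$ |

Thus, the edge between $Q$ and $B_i$ is a line with conditional probability at least $1/4$ if $i\in I$, and at most $1/\lambda$ otherwise. Moreover, the new nodes reweight $P$ by $\kappa^{t|I\cap S|}$, where $\kappa=(3\lambda+1)/(\lambda+3)$ lies between 1 and 3. The normalizing constant of this reweighting is at least one. Consequently,
$$1-\pi(H_S)\le a_S+(3/4)^t,\qquad \pi(H_S)\le b_S+t|S|/\lambda, \tag{6}$$
where
$$a_S=P(I\cap S=\emptyset),\qquad b_S=E\big[3^{t|I\cap S|}\,\mathbf 1_{I\cap S\ne\emptyset}\big].$$

### 4.1 RESULTS

To keep the degree low, we need the following consequence of the PCP and parallel repetition theorems (Arora et al. 1998, Raz 1998), in the bounded-occurrence form of (Feige 1998). For every $\eta>0$, it is NP-hard to tell whether a system of $m$ two-variable constraints is satisfiable or no assignment satisfies more than $\eta m$ of them. This holds with the alphabet size and the number of occurrences of each variable bounded in terms of $\eta$.

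As in (Feige et al. 1996), create a node for each constraint and each assignment of its two variables that satisfies it. Join two nodes if they disagree on a variable. This gives the form that we use:

(∗) For every $\eta>0$ there is a constant $L$ such that the following is NP-hard. Given an UG $F$ of maximum degree at most $L$ whose nodes are partitioned into $m$ complete sets, called blocks, distinguish $\alpha=m$ from $\alpha\le\eta m$.

**Theorem 3** *For every $0<\varepsilon<1/2$ there is a constant $C$ such that the following problem is NP-hard under Turing reductions. Given a connected skeleton $G$ with $n$ nodes and maximum degree at most $C\log n$, distinguish $p(G)\le\varepsilon$ from $p(G)\ge1-\varepsilon$.*

**Proof:** We fix the constants in the following order. Take $t$ with $(3/4)^t\le\varepsilon/4$. Let $\eta=\varepsilon/(48\cdot3^t)$, let $L$ be as in (∗), and let $\theta=\eta\,3^{-t(L+1)}$. Take $r\ge2$ so large that
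$$2^{(L+2)^2}\lambda^{-\theta}\le\theta\qquad\text{and}\qquad t(L+1)/\lambda\le\varepsilon/4.$$

Given an instance $F$ of (∗), construct $H_0$ with the neutral pairs $\{A_i,A_{i+1}\}$ for $1\le i<f$. A block has at most $L+1$ nodes and, thus, $e\le(L+2)f\le(L+2)^2m$. Call an arrangement typical if its score exceeds $\alpha-\theta m$. By (5), this has probability at least $1-\theta$. By (4), a typical arrangement has $v<\theta m$ and the following properties:

- $|I|\le\alpha+\theta m$.
- At most $\theta m$ blocks contain two or more nodes of $I$.
- $I$ meets more than $\alpha-\theta m$ blocks, because it contains an independent set of size at least $|I|-v$, which is at least the score.

If $\alpha=m$, then the average of $a_S$ over the blocks $S$ is at most $2\theta\le\varepsilon/12$. If $\alpha\le\eta m$, then the average of $b_S$ over the blocks is at most
$$3^t(\eta+\theta)+3^{t(L+1)}\cdot2\theta\ \le\ 4\eta\,3^t=\varepsilon/12.$$
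Here, the first term accounts for the blocks that a typical $I$ meets once. The second accounts for the blocks that it meets more than once, and for the arrangements that are not typical. By Markov's inequality, at least two thirds of the blocks have $a_S\le\varepsilon/4$ in the first case, and at least two thirds have $b_S\le\varepsilon/4$ in the second.

For every block $S$, the template $H_S$ has $|R|=O(m)$ and $d=O(1)$, where the constants depend only on $\varepsilon$. So, some $k=O(\log(2m))$ makes the error in (3) at most $\varepsilon/2$. The skeleton $G_S=G(H_S,k)$ is then connected, has $n\ge2m$ nodes and maximum degree $O(\log n)$, and can be constructed in polynomial time.

By (3) and (6), at least two thirds of the blocks have $p(G_S)\ge1-\varepsilon$ if $\alpha=m$, and at least two thirds have $p(G_S)\le\varepsilon$ if $\alpha\le\eta m$. Now, run any algorithm for the problem in the theorem on the $m$ skeletons $G_S$. The majority answer solves (∗), no matter what is answered when $\varepsilon<p(G_S)<1-\varepsilon$. □

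If the degree is unrestricted, then the two cases can be pushed much closer to zero and one, and (∗) is not needed.

**Theorem 4** *Given a connected chordal skeleton $G$ with $n$ nodes, it is NP-hard under many-one reductions to distinguish $p(G)\le2^{-n^{1/5}}$ from $p(G)\ge1-2^{-n^{1/5}}$.*

**Proof:** It is NP-hard to decide whether an UG $F_0$ has an independent set of size $j\ge1$ (Karp 1972). Take the disjoint union of two copies of $F_0$ and an isolated node, labelled 1. Join all its nodes to $2j$ new, pairwise non-adjacent nodes, and call the result $F$. If the answer for $F_0$ is yes, then every largest independent set of $F$ contains node 1. Otherwise, none does.

Let $S=\{1\}$, $t=2f^2$ and $r=10t$, so that $\lambda\ge9^t$. Make all the pairs of nodes of $H_0$ neutral. Then, $H_0$ is complete, $e\le t$, and $H_S$ is chordal. By (4), the score is $\alpha$ only if $I$ is a largest independent set. By (5) with $x=1$, the score differs from $\alpha$ with probability at most $(2/9)^t$. So, $a_S\le(2/9)^t$ if the answer is yes, and $b_S\le(2/3)^t$ otherwise. By (6), $\pi(H_S)$ is within $2(3/4)^t$ of one in the first case, and of zero in the second.

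Both $|R|$ and $d$ are $O(t^2)$. Hence, some $k=O(t^2)$ makes the error in (3) at most $(3/4)^t$. The chordal skeleton $G(H_S,k)$ then has $n=O(t^4)$ nodes. Therefore, $3(3/4)^t\le2^{-n^{1/5}}$ once $f$ exceeds a constant, which we can assume. □

**Corollary 1** *For every $0<\gamma<1/2$ there is a constant $C$ with the following property. Unless NP = RP, no randomized polynomial-time algorithm can do either of the following for all connected skeletons $G$ with maximum degree at most $C\log n$: (i) estimate $p(G)$ with additive error at most $\gamma$ with probability at least $2/3$, or (ii) output a CG whose model is within total variation distance $\gamma$ of the uniform distribution over the CG models with skeleton $G$. The same holds for connected chordal skeletons of unrestricted degree.*

**Proof:** Take $\varepsilon>0$ with $\gamma+2\varepsilon<1/2$. A CG represents an UG model iff it has no complexes. It represents a DAG model iff, for each chain component, the subgraph induced by the component and its parents has a chordal moral graph (Andersson et al. 1997). Both conditions can be checked in polynomial time. So, a constant number of samples as in (ii) estimate $p(G)$ within $\gamma+\varepsilon$ with probability at least $2/3$, and so does an algorithm as in (i).

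Comparing the estimate with $1/2$ solves the problem in Theorem 3 or, for chordal skeletons and large $n$, that in Theorem 4. After reducing the probability of error by repetition, we obtain NP ⊆ BPP, which implies NP = RP (Ko 1982). □

## 5 DISCUSSION

For connected skeletons, we have located up to constant factors the degree at which (i) CG models stop being guaranteed to be almost all pure, and (ii) the fraction of PCG models becomes hard to approximate. Both happen at degree of order $\log n$. Below $c\log n$ with $c<1/4$, the estimate 1 is asymptotically exact and no sampling is needed. At $C\log n$, no polynomial-time method guarantees a given error smaller than $1/2$ unless NP = RP, where $C$ depends on that error. The assumption NP ≠ RP cannot be dropped: each CG model has a unique largest CG, largest CGs can be recognized in polynomial time (Volf and Studený 1999) and, thus, they can be sampled almost uniformly with an NP oracle (Jerrum et al. 1986).

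Our negative results concern worst-case skeletons. They do not contradict the estimates in (Peña 2007), and they say nothing about the mixing time of the Markov chain used there, which moves across skeletons. They show that the approach cannot in general be extended to respect prescribed adjacencies, whichever transitions are chosen. We have not determined the best constant in Theorem 1, which lies between $1/4$ and $2/\log(3/2)$. Nor do we know whether $C$ in Theorem 3 can be taken independent of $\varepsilon$.

## APPENDIX

We now prove (3). As in Theorem 2, we bound the number of models from above by a number of codes, and from below by a number of regular codes. The codes no longer form a product set, so we use a standard local repair (switching) argument to show that most of them are regular.

**Theorem 5** *Let $H$ be a template with requests $R$, and let $d$ be the maximum degree of the subgraph of $G(H,k)$ induced by the core defined in Section 4. Then, $|p(G(H,k))-\pi(H)|\le\delta$, where $\delta=|R|\,3^{d+3}(3/4)^k$.*

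**Proof:** We can assume that $\delta<1$. A *state* consists of a CG over the core, with the adjacencies of $G(H,k)$, and a final segment $T_\rho$ of $\{A,Z_\rho\}$ for each request $\rho=(A,B)$. Let $S_\rho=\{A,B,Z_\rho\}$ if $Z_\rho\in T_\rho$, and $S_\rho=\{A,B\}$ otherwise. A *code* consists of a state and, for each $\rho$ and each node of $K_\rho$, a final segment of $S_\rho$. If $S_\rho$ has $s_\rho$ final segments, then the state belongs to $\prod_\rho s_\rho^k$ codes.

*There are at most as many models as codes.* A CG with skeleton $G(H,k)$ defines a code: take its restriction to the core, the children of each $Y_\rho$, and the children in $S_\rho$ of each node of $K_\rho$. The only arrows entering the core that go unrecorded are the arrows $X\to Z_\rho$ with $X\in K_\rho$ and $Z_\rho\notin T_\rho$.

Suppose that a complex starts with such an arrow. Its third node is adjacent to $Z_\rho$ but not to $X$, so it is $Y_\rho$. Since $Y_\rho$ is simplicial, the complex ends there. Then, $Y_\rho\to Z_\rho$, which contradicts $Z_\rho\notin T_\rho$. Thus, complexes only use recorded edges, and CGs with the same code represent the same model.

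*Most codes are regular.* Call a state *good at* $\rho=(A,B)$ if $Z_\rho\in T_\rho$ and the triangle $\{A,B,Z_\rho\}$ has no lines. Then, $s_\rho=4$ if the state is good at $\rho$, and $s_\rho\le3$ otherwise. Repair a state that is not good at $\rho$ as follows, starting from some fixed heights for its CG:

- Lower $A$ slightly, so that the lines at $A$ become arrows out of $A$ and no other edge changes.
- Raise $Z_\rho$ above all the other nodes, and set $T_\rho=\{Z_\rho\}$.

In the triangle of any other request $\sigma$, the only possible change is that lines become arrows. This preserves final segments. So, $T_\sigma$ remains valid and $s_\sigma$ does not decrease. The result is therefore a state that is good at $\rho$ and belongs to at least $(4/3)^k$ times as many codes as the original one.

The repair only alters the at most $d$ core edges at $A$, the edge between $B$ and $Z_\rho$, and $T_\rho$. There are three possibilities for each edge and, given the edges, at most three for $T_\rho$. Hence, at most $3^{d+2}$ states have the same repair. It follows that the fraction of codes whose state is not good at $\rho$ is at most $3^{d+2}(3/4)^k$.

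Call a code *regular* if its state is good at every request and, for every $\rho$, all four final segments of $S_\rho$ are chosen by nodes of $K_\rho$. Given such a state, the second condition fails at $\rho$ for a fraction of at most $4(3/4)^k$ of its codes. Since $3^{d+2}+4\le3^{d+3}$, a fraction of at least $1-\delta$ of all the codes are regular.

*Distinct regular codes give distinct models.* Realize a regular code by choosing heights for the core and then giving the other nodes new, pairwise distinct heights that produce the prescribed children. In the resulting CG, only free edges of $H$ can be lines. For each $\rho$, let $X_\rho\in K_\rho$ be a parent of all of $S_\rho$. Each of the following arrows is a complex arrow:

- An arrow from $K_\rho$ to $Z_\rho$, because it forms an immorality with $Y_\rho\to Z_\rho$. The latter arrow is a complex arrow too, thanks to $X_\rho$.
- An arrow from $K_\rho\cup\{Y_\rho\}$ to a node $A$ of $H$. Indeed, $A$ occurs in another request $\sigma$, and the arrow forms an immorality with $X_\sigma\to A$.
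- An arrow $A\to B$ on a free edge. Indeed, $B$ occurs in a request $\sigma$, which cannot contain $A$, and $A\to B\leftarrow X_\sigma$ is an immorality.

So, if the CGs of two regular codes represent the same model, then they agree on the arrows entering the core and on the free edges. In particular, the codes have the same segments. The four segments chosen in $K_\rho$ determine the directions in the triangle $S_\rho$. Every core edge is free or lies in such a triangle and, thus, the codes are equal.

*A fraction $\pi(H)$ of the regular codes give PCG models.* If the CG of a regular code has no lines, then it is a DAG. Otherwise, it has a line $A-B$ on a free edge. Take a request $\rho$ containing $A$ and a request $\sigma$ containing $B$. Then, $X_\rho\to A-B\leftarrow X_\sigma$ is a complex, and the model is pure.

All the states that are good at every request belong to the same number of regular codes. Each restricts to an arrangement of $H$. Conversely, an arrangement extends to such a state independently for each request $\rho=(A,B)$, by placing $Z_\rho$ below, between or above $A$ and $B$, and choosing $T_\rho$ so that it contains $Z_\rho$. There are two choices of $T_\rho$ if $A\to Z_\rho$, and one otherwise. This gives $1+2+2=5$ extensions if $A\to B$, and $1+1+2=4$ if $B\to A$. So, the number of regular codes over an arrangement is proportional to its weight, as required.

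In summary, the regular codes account for a fraction of at least $1-\delta$ of all the models, and a fraction $\pi(H)$ of these models are pure. The theorem follows. □
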